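\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Hard}{\operatorname{Hard}}
\newcommand{\est}{e_{\mathrm{stat}}}

\title{A Short Proof of Linear Convergence for the\\
Low-rank Topic-Based Cascade Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Gupta, and Kolar estimate the influence and receptivity of the nodes of a
network by gradient descent with hard thresholding. Their main theorem says
that the iterates approach the truth linearly, up to statistical error. We
give a short proof that relies on no outside lemma. The loss and the balancing
penalty are treated together as one convex function of one quadratic map, and
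the contraction follows by completing a square. The proof keeps the original
radius of convergence, improves the contraction factor, and removes a factor
$K$, the number of topics, from the error term. One correction is needed. The
published bound on the step size contains a factor $K$ that makes the statement
false for general losses satisfying its assumptions. We give a counterexample
and prove the theorem with that factor replaced by $4$.
\end{abstract}

\section{Introduction}

When a piece of news travels through a network, the data usually record when
each node received it and say nothing about who passed it on.
\citet{yu2020cascade} proposed to explain such data by giving each node an
influence and a receptivity on each of $K$ topics. Fitting their model means
estimating $K$ sparse, nonnegative, rank-one matrices. They do this by gradient
descent on the factors, with a penalty that balances the two factors of each
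matrix and a thresholding step that keeps them sparse. Their main result, the
second theorem of their Section~5, is that this method converges linearly up to
statistical error.

In this paper we prove that result by a simpler route. To a pair of factors
$(u,v)$ we attach the product $uv^\top$ and the imbalance
$\frac12(\|u\|^2-\|v\|^2)$. The penalized objective is strongly convex in these
two quantities. Moreover, the derivative of this quadratic map is well
conditioned, because
\[
\|yv^\top+uz^\top\|^2+\big(\langle u,y\rangle-\langle v,z\rangle\big)^2
=\|v\|^2\|y\|^2+\|u\|^2\|z\|^2+\langle u,y\rangle^2+\langle v,z\rangle^2 .
\]
A gradient step is therefore a step for a well conditioned linear least squares
problem, in which the sampling noise and the quadratic remainder form a single
disturbance. One completed square controls such a step.

The theorem we obtain contains the published one, apart from a factor $K$ in
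the step size. We show that this factor is an error. It is absent from the two
companion papers \citep{yu2019learning,yu2020recovery}, and our range of step
sizes is at least eight times as large as theirs.

\subsection{Related Work}

The closest work is the proof in \citet{yu2020cascade}, which adapts
\citet{yu2020recovery}; \citet{yu2019learning} treat the squared loss. We know
of no other proof of the theorem. That argument bounds the penalty and the loss
separately, splits the loss term into three parts, and then matches constants
so that the unwanted terms cancel. It imports five results: an inequality for
the penalty from \citet{park2018finding}, a perturbation bound for factors from
\citet{tu2016low}, co-coercivity of the gradient \citep{nesterov2004}, a
thresholding bound from \citet{li2016stochastic}, and a step size lemma from
\citet{yu2020recovery}. Our proof has no use for the first three, and it
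derives what it needs of the last two in a few lines. More recently,
\citet{cui2026convexity} analyzed factored gradient descent for general losses
by proving local strong convexity of an augmented objective. Their iteration
has no thresholding step. We do not need convexity in the factors.

The ideas that we combine have earlier sources. That a balancing penalty
cancels the cross term between two factors underlies \citet{tu2016low} and
\citet{park2018finding}, and the identity above is a rank-one form of this
cancellation. \citet{charisopoulos2021} study low-rank recovery as the
minimization of a convex function composed with a smooth map. Our completed
square is the error-energy inequality of adaptive filtering
\citep{sayed1996error}; see also \citet{hassibi1993}, who treat nonlinear
models locally. The counting argument for thresholding is that of
\citet{shen2018tight}. Our contribution is to show that, once the imbalance is
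included in the quadratic map, these elementary facts give the whole theorem.

\subsection{Organization of the Paper}

Section~\ref{sec:background} recalls the model and the algorithm.
Section~\ref{sec:theory} states the theorem, compares it with the published
version, and states the counterexample. Section~\ref{sec:conclusion} concludes.
Both proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notation}

Vectors, matrices, and tuples of these carry the entrywise inner product
$\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. The spectral norm is
$\|\cdot\|_2$, and $\|\cdot\|_0$ counts nonzero entries. For a positive
definite operator $A$ we put $\|x\|_A^2=\langle x,Ax\rangle$. The entrywise
positive part of $X$ is $[X]_+$, and $[X]_S$ is obtained from $X$ by setting
the entries outside $S$ to zero.

\section{Background}
\label{sec:background}

\paragraph{\emph{Model.}}
There are $p$ nodes and $K$ topics. The parameter is
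$B=[B_1,B_2]\in\RR^{p\times 2K}$, where the influence matrix $B_1$ has columns
$u_1,\dots,u_K$ and the receptivity matrix $B_2$ has columns $v_1,\dots,v_K$.
A cascade with topic weights $m_1,\dots,m_K$ spreads with diffusion matrix
$\sum_k m_ku_kv_k^\top$. The loss $f$, which in the application is the negative
log-likelihood, thus depends on $B$ only through
\[
\Theta(B)=(u_1v_1^\top,\dots,u_Kv_K^\top).
\]
We write $B^*$ for the true parameter and $\Theta^*=\Theta(B^*)$.

\paragraph{\emph{Optimization algorithm.}}
Algorithm~2 of \citet{yu2020cascade} is the iteration
\begin{equation}\label{eq:alg}
\begin{gathered}
B^{(t+1)}=\Hard\Big(\big[B^{(t)}-\eta\nabla F(B^{(t)})\big]_+,\,s\Big),\\
F(B)=f(\Theta(B))+\frac14\sum_{k=1}^K\big(\|u_k\|^2-\|v_k\|^2\big)^2 .
\end{gathered}
\end{equation}
Here $\Hard(\cdot,s)$ retains the $s$ largest entries of each \emph{block},
with ties broken arbitrarily. The blocks may be the $2K$ columns, or they may
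be the two matrices $B_1$ and $B_2$. Our results hold under either convention.
The starting point is found by minimizing $f$ without rank constraints,
splitting the best rank-one approximation of each of the $K$ resulting matrices
into factors of equal norm, and applying $\Hard(\cdot,s)$.

\section{Theoretical Results}
\label{sec:theory}

We work under the two assumptions of \citet{yu2020cascade}.

\begin{assumption}\label{as:sparse}
The matrix $B^*$ is nonnegative, and each of its blocks has at most $s^*$
nonzero entries.
\end{assumption}

If sparsity is counted by column while thresholding acts on whole matrices,
then $s^*$ here should be taken to be $K$ times the column sparsity.

\begin{assumption}\label{as:hessian}
The loss is twice continuously differentiable, and
$\mu I\preceq\nabla^2f(\Theta)\preceq LI$ for some $0<\mu\le L$.
\end{assumption}

The original assumption is stated for the diagonal blocks of a block diagonal
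Hessian, which is the same condition. We need it only on the segments that join
$\Theta^*$ to the points $\Theta(B^{(t)})$. As in the original proof, nothing
else about $f$ is used. We therefore treat the theorem as a statement about all
losses satisfying Assumption~\ref{as:hessian}, and do not address whether a
given cascade likelihood does so.

\paragraph{\emph{Subspace distance.}}
As in the original definition, distance is measured to the balanced
factorization of the truth. Thus
$\|u_k^*\|^2=\|v_k^*\|^2=\sigma_k$, where $\sigma_k=\|\Theta_k^*\|_2>0$, and
\[
d(B,B^*)=\|B-B^*\|,\qquad \sigma^*=\min_k\sigma_k .
\]

\paragraph{\emph{Statistical error.}}
The noise enters through
\[
\est=\sup\big\{\langle\nabla f(\Theta^*),\Delta\rangle:\ \|\Delta\|=1,\
\operatorname{rank}(\Delta_k)\le2,\ \|\Delta_k\|_0\le2s^2\text{ for all }k\big\}.
\]
The published definition writes the rank and sparsity constraints as
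equalities, but its proof uses them as upper bounds, and so do we.

With $s=cs^*$ for some $c>1$, the constants of the original theorem are
\[
\bar\mu=\frac{\mu L}{\mu+L},\quad
\gamma=\min\{1,\bar\mu\},\quad
\xi^2=1+\frac{2}{\sqrt{c-1}},\quad
R^2=\frac{\gamma\sigma^*}{4}\min\Big\{1,\frac1{4(\mu+L)}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sparse} and~\ref{as:hessian} hold. Let $B^{(0)}$ have
at most $s$ nonzero entries in each block, with $d(B^{(0)},B^*)\le R$. Take
\begin{equation}\label{eq:step}
0<\eta\le\frac{1}{8\|B^{(0)}\|_2^2}\min\Big\{\frac2L,1\Big\},
\end{equation}
and put $\beta=\xi^2(1-\frac12\gamma\sigma^*\eta)$ and
$C=3\eta\xi^2/\bar\mu$. If $\beta<1$ and $C\est^2\le(1-\beta)R^2$, then for
every $T\ge0$ the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
d^2(B^{(T)},B^*)\le\beta^T d^2(B^{(0)},B^*)+\frac{C}{1-\beta}\,\est^2 .
\end{equation}
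\end{theorem}

\paragraph{\emph{Comparison with the published constants.}}
The published theorem has the same radius $R$. Its constants, given in its
proof, are
\[
\beta'=\xi^2\big(1-\tfrac14\gamma\sigma^*\eta\big)\ge\beta,
\qquad C'=KC\ge C,
\]
and its condition on the statistical error is $C'\est^2\le(1-\beta')R^2$. The
inequality $\beta'<1$ is a requirement there too: the proof asks that $c$ be
chosen large enough to ensure it, and the condition on $\est$ cannot hold when
$\beta'>1$. These hypotheses imply ours, and \eqref{eq:main} implies the same
bound with $\beta'$ and $C'$.

\paragraph{\emph{Step size.}}
The published condition is
\begin{equation}\label{eq:printed}
\eta\le\frac{1}{8\|B^{(0)}\|_2^2}\min\Big\{\frac{K}{2(\mu+L)},1\Big\}.
\end{equation}
It implies \eqref{eq:step} when $K\le4$ or $L\le2$, and it does so for any
number of topics once the numerator $K$ is replaced by $4$. That numerator
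comes from a slip. In the published proof, the bounds on the terms called
$W_{1k}$ and $W_{3k}$ give the squared gradient difference the coefficient
$(K-2)\eta/(\mu+L)$. This is carried forward as $-K\eta/(\mu+L)$, which is the
same only for $K=1$. The next result shows that no argument from
Assumptions~\ref{as:sparse} and~\ref{as:hessian} can justify
\eqref{eq:printed} for all $K$.

\begin{proposition}\label{prop:counter}
For every $K\ge64$ there are $B^*,c,\eta,\mu,L$ and quadratic losses
$f_\varepsilon$ with the following properties. For all small $\varepsilon>0$,
with $B^{(0)}$ computed as in Section~\ref{sec:background}, both assumptions
and \eqref{eq:printed} hold, and $\beta'<1$. Both $d(B^{(0)},B^*)$ and $\est$
are $O(\varepsilon)$. Yet $d^2(B^{(T)},B^*)>1$ for some $T$.
\end{proposition}

For small $\varepsilon$ this example also meets the published conditions on the
starting point and on $\est$. It violates \eqref{eq:main} for any constants
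$0\le\beta<1$ and $C$ that do not depend on $\varepsilon$, in particular for
$\beta'$ and $C'$. So the numerator in \eqref{eq:printed} must be capped by an
absolute constant. We do not determine the best cap: for $5\le K\le63$ we make
no claim about step sizes that satisfy \eqref{eq:printed} but not
\eqref{eq:step}.

\section{Conclusion}
\label{sec:conclusion}

Treating the imbalance of the factors as one more coordinate of the model makes
separate analyses of the loss and the penalty unnecessary. What remains is an
identity for a quadratic map, two counts of supports, and a completed square.
Since all topics are handled in a single Euclidean space, $K$ enters none of
the constants.

\appendix
\section{Technical Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $B$ have at most $s$ nonzero entries in each block, let $D=B-B^*$ satisfy
$\|D\|\le R$, and let $B^+$ be the next iterate. We will show that
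\begin{equation}\label{eq:one}
\|B^+-B^*\|^2\le\beta\|D\|^2+C\est^2 .
\end{equation}
Put $\bar L=\max\{L,2\}$, so that \eqref{eq:step} reads
$4\|B^{(0)}\|_2^2\le1/(\eta\bar L)$. The definition of $R$ and the inequality
$\gamma\le\bar\mu\le(\mu+L)/4$ give
\begin{equation}\label{eq:R}
R^2\le\sigma^*/64,\qquad \bar LR^2\le\gamma\sigma^*/2 .
\end{equation}

\paragraph{\emph{The quadratic map.}}
For $W=[y_1,\dots,y_K,z_1,\dots,z_K]\in\RR^{p\times2K}$ define
\[
Q(W)=\Big(y_kz_k^\top,\ \tfrac12\big(\|y_k\|^2-\|z_k\|^2\big)\Big)_{k\le K},
\qquad
JW=\Big(y_kv_k^\top+u_kz_k^\top,\
\langle u_k,y_k\rangle-\langle v_k,z_k\rangle\Big)_{k\le K}.
\]
Each has $K$ matrix coordinates and $K$ scalar coordinates, and $J$ is the
derivative of $Q$ at $B$. Expanding the products gives
\begin{align}
Q(B)-Q(B^*)&=JD-Q(D),\label{eq:taylor}\\
\|Q(W)\|^2&=\tfrac14\sum_k\big(\|y_k\|^2+\|z_k\|^2\big)^2\le\tfrac14\|W\|^4,
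\label{eq:Q}\\
\|JW\|^2&=\sum_k\Big(\|v_k\|^2\|y_k\|^2+\|u_k\|^2\|z_k\|^2
+\langle u_k,y_k\rangle^2+\langle v_k,z_k\rangle^2\Big).\label{eq:J}
\end{align}
By \eqref{eq:R}, the norms of $u_k$, $v_k$, and the corresponding columns of
$B^{(0)}$ all lie between $\frac78\sqrt{\sigma_k}$ and
$\frac98\sqrt{\sigma_k}$. Hence $\|u_k\|^2$ and $\|v_k\|^2$ are at least
$\frac34\sigma^*$, and their sum is at most
$2(\frac97)^2\|B^{(0)}\|_2^2\le1/(\eta\bar L)$. By \eqref{eq:J} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cond}
\tfrac34\sigma^*\|W\|^2\le\|JW\|^2\le\frac{\|W\|^2}{\eta\bar L}
\qquad\text{for all }W .
\end{equation}

\paragraph{\emph{Thresholding.}}
Let $S$ consist of $\supp(B^*)$ and the positions retained in forming $B^+$.
We claim that
\begin{equation}\label{eq:hard}
\|B^+-B^*\|^2\le\xi^2\,\big\|[D-\eta\nabla F(B)]_S\big\|^2 .
\end{equation}
Let $x$ and $a$ be corresponding blocks of $[B-\eta\nabla F(B)]_+$ and $B^*$.
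Let $P$ be the set of retained positions in this block, and let
$M=\supp(a)\setminus P$. Put $X=\|[x-a]_P\|$ and $Y=\|[x-a]_M\|$. If $M$ is
nonempty, then $P\setminus\supp(a)$ has at least $s-s^*+|M|\ge c|M|$ positions.
At each of them $a$ vanishes and $x$ is at least as large as anywhere on $M$.
Thus $\|[x]_M\|\le X/\sqrt c$, which also holds when $M$ is empty. Therefore
\[
\|[x]_P-a\|^2=X^2+\|[a]_M\|^2
\le X^2+\Big(Y+\frac X{\sqrt c}\Big)^2
\le\Big(1+\frac1c+\frac1{\sqrt c}\Big)(X^2+Y^2).
\]
The last factor in front of $X^2+Y^2$ is at most $\xi^2$. Since $a\ge0$, taking
the positive part moves no entry away from $a$. Summing over blocks gives
\eqref{eq:hard}.

\paragraph{\emph{Noise.}}
Let $N$ have matrix coordinates $\nabla f(\Theta^*)$ and scalar coordinates
zero. Let $E$ be its orthogonal projection onto the subspace
\[
V=\big\{(y_kv_k^\top+u_kz_k^\top,\ 0)_{k\le K}:\ \supp(W)\subseteq S\big\}.
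\]
Here $u_k,v_k$ have at most $s$ nonzero entries each, and $y_k,z_k$ have at
most $2s$. The matrix $y_kv_k^\top+u_kz_k^\top$ is supported on the three
disjoint rectangles
\[
\supp u_k\times\supp v_k,\quad
(\supp y_k\setminus\supp u_k)\times\supp v_k,\quad
\supp u_k\times(\supp z_k\setminus\supp v_k).
\]
Its restriction to each has rank at most $2$ and at most $2s^2$ nonzero
entries. Splitting $E=E_1+E_2+E_3$ in this way, we get
$\|E\|^2=\langle N,E\rangle\le\est\sum_i\|E_i\|\le\sqrt3\,\est\|E\|$.
Also, $N-E$ is orthogonal to $V$ and has zero scalar coordinates, so it is
orthogonal to $JW$ whenever $\supp(W)\subseteq S$. Thus
\begin{equation}\label{eq:noise}
\|E\|^2\le3\est^2,\qquad [J^\top N]_S=[J^\top E]_S .
\end{equation}

\paragraph{\emph{Completing the square.}}
We have $F=\varphi\circ Q$, where $\varphi(\Theta,\tau)=f(\Theta)+\|\tau\|^2$
and $\tau\in\RR^K$ collects the scalar coordinates. Since $B^*$ is balanced,
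$\nabla\varphi(Q(B^*))=N$. Let $A$ be the average of $\nabla^2\varphi$ over the
segment from $Q(B^*)$ to $Q(B)$. Then $A=\operatorname{diag}(H,2I)$ with
$\mu I\preceq H\preceq LI$, so $\gamma I\preceq A\preceq\bar LI$. Write
$q=Q(D)$. The chain rule and \eqref{eq:taylor} give
\[
\nabla F(B)=J^\top\big(A(JD-q)+N\big).
\]
By \eqref{eq:noise} we may replace $N$ by $E$ in \eqref{eq:hard}. Dropping the
restriction to $S$ then yields
\begin{equation}\label{eq:G}
\|B^+-B^*\|^2\le\xi^2\|D-\eta J^\top G\|^2,\qquad G=AJD+(E-Aq).
\end{equation}
The upper bound in \eqref{eq:cond} gives
$\eta\|J^\top G\|^2\le\|G\|^2/\bar L\le\|G\|_{A^{-1}}^2$. Hence
\begin{equation}\label{eq:square}
\begin{aligned}
\|D-\eta J^\top G\|^2
&\le\|D\|^2-2\eta\langle JD,G\rangle+\eta\|G\|_{A^{-1}}^2\\
&=\|D\|^2-\eta\|JD\|_A^2+\eta\|E-Aq\|_{A^{-1}}^2 .
\end{aligned}
\end{equation}
The lower bound in \eqref{eq:cond} gives
$\|JD\|_A^2\ge\frac34\gamma\sigma^*\|D\|^2$. For the last term, recall that $E$
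has zero scalar coordinates, and use
$-2\langle E,q\rangle\le\|E\|^2/L+L\|q\|^2$:
\begin{align*}
\|E-Aq\|_{A^{-1}}^2
&=\|E\|_{A^{-1}}^2-2\langle E,q\rangle+\|q\|_A^2\\
&\le\Big(\frac1\mu+\frac1L\Big)\|E\|^2+2\bar L\|q\|^2
\le\frac{3\est^2}{\bar\mu}+\frac14\gamma\sigma^*\|D\|^2 .
\end{align*}
The final inequality uses \eqref{eq:noise}, \eqref{eq:Q}, and \eqref{eq:R}.
Substituting both bounds into \eqref{eq:square} and \eqref{eq:G} proves
\eqref{eq:one}.

\paragraph{\emph{Iteration.}}
We have $\beta>0$, because \eqref{eq:cond} implies
$\eta\sigma^*\le4/(3\bar L)<1$. The right side of \eqref{eq:one} is therefore
at most $\beta R^2+(1-\beta)R^2=R^2$, so $B^+$ satisfies the conditions placed
on $B$. By induction \eqref{eq:one} holds at every step, and summing the
geometric series gives \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $u_k^*$ and $v_k^*$ be the $k$th and $(K+k)$th standard basis vectors of
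$\RR^p$. Then $\sigma^*=1$, and $s^*$ is $1$ or $K$ according to the choice of
blocks. Take $c=4097$, $\eta=1/8$, and $p>2\max\{K,s\}$. With the convention
$\Theta_{K+1}=\Theta_1$, put
\[
\delta_k=(\Theta_k)_{k,K+k}-1,\qquad w_k=(\Theta_{k+1})_{p,K+k},
\]
and for $0<\varepsilon<1/10$ define
\[
f_\varepsilon(\Theta)=4\|\Theta-\Theta^*\|^2
+\sum_{k=1}^K\big(4(\delta_k+w_k)^2-24\,\varepsilon w_k\big).
\]
Like the cascade likelihood, this loss separates over the column index. Its
Hessian has eigenvalues $\mu=8$ and $L=24$. Hence $\gamma=1$ and
$\beta'=(1+\frac1{32})(1-\frac1{32})<1$. Also
$\est\le\|\nabla f_\varepsilon(\Theta^*)\|=24\,\varepsilon\sqrt K$.

The minimizer of $f_\varepsilon$ has $\delta_k=-\varepsilon$ and
$w_k=2\varepsilon$, and agrees with $\Theta^*$ elsewhere. Each of its $K$
matrices has just two nonzero entries, $1-\varepsilon$ and $2\varepsilon$, in
different rows and columns. The starting point is therefore
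$B^{(0)}=x_0B^*$ with $x_0=\sqrt{1-\varepsilon}$. Thus
$d(B^{(0)},B^*)=O(\varepsilon)$. Condition \eqref{eq:printed} holds because
$\|B^{(0)}\|_2=x_0<1$ and $K\ge64=2(\mu+L)$.

At $B=xB^*$ the penalty has zero gradient. The only entry of
$\nabla_{\Theta_k}f_\varepsilon$ that can be nonzero in row $k$ or in column
$K+k$ is the one at $(k,K+k)$, which equals $16(x^2-1)$. So
$\nabla F(xB^*)=16x(x^2-1)B^*$, and the gradient step leads to $x^+B^*$, where
\[
x^+-1=\big(1-2x(x+1)\big)(x-1).
\]
If $|x-1|\le1/10$, then $2\le|1-2x(x+1)|\le4$. In that case $x^+>0$, so the
positive part and the thresholding have no effect, and $|x^+-1|\ge2|x-1|$.
Since $x_0\ne1$, some iterate $B^{(T)}=x_TB^*$ has $|x_T-1|>1/10$. For it,
$d^2(B^{(T)},B^*)=2K(x_T-1)^2>1$. \qed

\begin{thebibliography}{99}

\bibitem[Charisopoulos et~al.(2021)]{charisopoulos2021}
V.~Charisopoulos, Y.~Chen, D.~Davis, M.~D\'iaz, L.~Ding, and D.~Drusvyatskiy.
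Low-rank matrix recovery with composite optimization: good conditioning and
rapid convergence. \emph{Foundations of Computational Mathematics}, 21, 2021.
arXiv:1904.10020.

\bibitem[Cui and Xu(2026)]{cui2026convexity}
C.~Cui and G.~Xu. Convexity in disguise: a theoretical framework for nonconvex
low-rank matrix estimation. arXiv:2605.05446, 2026.

\bibitem[Hassibi et~al.(1993)]{hassibi1993}
B.~Hassibi, A.~H. Sayed, and T.~Kailath. $H^\infty$ optimality criteria for LMS
and backpropagation. In \emph{Advances in Neural Information Processing
Systems}, pages 351--358, 1993.

\bibitem[Li et~al.(2016)]{li2016stochastic}
X.~Li, R.~Arora, H.~Liu, J.~Haupt, and T.~Zhao. Nonconvex sparse learning via
stochastic optimization with progressive variance reduction.
arXiv:1605.02711, 2016.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

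\bibitem[Park et~al.(2018)]{park2018finding}
D.~Park, A.~Kyrillidis, C.~Caramanis, and S.~Sanghavi. Finding low-rank
solutions via nonconvex matrix factorization, efficiently and provably.
\emph{SIAM Journal on Imaging Sciences}, 11, 2018. arXiv:1606.03168.

\bibitem[Sayed and Rupp(1996)]{sayed1996error}
A.~H. Sayed and M.~Rupp. Error-energy bounds for adaptive gradient algorithms.
\emph{IEEE Transactions on Signal Processing}, 44(8):1982--1989, 1996.

\bibitem[Shen and Li(2018)]{shen2018tight}
J.~Shen and P.~Li. A tight bound of hard thresholding. \emph{Journal of Machine
Learning Research}, 18, 2018. arXiv:1605.01656.

\bibitem[Tu et~al.(2016)]{tu2016low}
S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht. Low-rank
solutions of linear matrix equations via Procrustes flow. In
\emph{International Conference on Machine Learning}, 2016.

\bibitem[Yu et~al.(2019)]{yu2019learning}
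M.~Yu, V.~Gupta, and M.~Kolar. Learning influence-receptivity network structure
with guarantee. In \emph{International Conference on Artificial Intelligence
and Statistics}, 2019. arXiv:1806.05730.

\bibitem[Yu et~al.(2020a)]{yu2020cascade}
M.~Yu, V.~Gupta, and M.~Kolar. Estimation of a low-rank topic-based model for
information cascades. \emph{Journal of Machine Learning Research},
21(71):1--47, 2020. arXiv:1709.01919.

\bibitem[Yu et~al.(2020b)]{yu2020recovery}
M.~Yu, V.~Gupta, and M.~Kolar. Recovery of simultaneous low rank and two-way
sparse coefficient matrices, a nonconvex approach. \emph{Electronic Journal of
Statistics}, 14, 2020. arXiv:1802.06967.

\end{thebibliography}

\end{document}
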